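\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent\emph{Proof. }}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}
\title{\bf A 3/2-Power Law for the Optimal Delay at a Two-Lane Signal-Free Intersection with Independent Random Conflicts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study optimal vehicle sequencing at a signal-free intersection with two Poisson lanes, unit headways and no overtaking. Each pair of vehicles from different lanes conflicts independently with probability $q$, and may otherwise cross simultaneously. We obtain the capacity region and the order of the least average delay over all policies as the load $\rho$ tends to one. If the ratio of the arrival rates lies strictly between $1-q$ and $1/(1-q)$, this order is $(1-\rho)^{-3/2}$, so no policy obeys the classical $(1-\rho)^{-1}$ law. For the same ratios, an advance notice of order $(1-\rho)^{-3/2}$ is necessary and sufficient to restore that law. When conflicts are rare and determined by vehicle types, we prove the $3/2$-power law for equal rates over an explicit range of loads. Consequently, an intersection with two movements per lane can have no delay bound $C/(1-\rho)$ that holds for all turning proportions.
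\end{abstract}

\section{Introduction}

A signal gives the right of way to whole traffic streams. A controller of connected and autonomous vehicles can give it to individual vehicles. In particular, it can look into the queues, find pairs whose trajectories do not interfere, and arrange for them to reach the crossing zone together. Since vehicles in a lane cannot pass each other, every such pairing restricts the pairings that remain possible.

In this paper, we determine what this coordination achieves and what it costs in a two-lane model. Our starting point is the queuing model of Dai and Jin \cite{dai}, in which crossings overlap in time and are separated by cooldown times. They bound the delay of first-come-first-serve sequencing and ask for the control that minimizes average delay. We let the cooldown time depend on the pair of vehicles and optimize over all policies. For independent conflicts and sufficiently balanced demand, the least delay at load $\rho$ has order $(1-\rho)^{-3/2}$. Near capacity, most of the queue is there because the controller needs to see that many vehicles in order to plan.

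Analytical work on signal-free sequencing has largely used polling models \cite{joshi,miculescu,timmerman}. Closest to our question, Cheng, Tang, Yang and Jin \cite{cheng} show that, when headways depend only on the two directions, a minimum-switchover policy attains capacity with delay $O((1-\rho)^{-1})$. The same order governs generalized switches \cite{eryilmaz,xie}. Larger orders are known for other reasons, such as travel between customers \cite{bertsimas}. The throughput lost to blocking at the heads of queues was studied by Karol, Hluchyj and Morgan \cite{karol}. Thresholds for the value of future information were found in admission control by Spencer, Sudan and Xu \cite{spencer} and Xu \cite{xu}, where the required window is logarithmic; see \cite{bray,christou} for recent related results. We know of no earlier delay-optimal control result with the exponent found here.

We represent a schedule as a lattice path, following Akers \cite{akers}. With independent conflicts, clearing a known set of vehicles is then the Bernoulli matching problem of Sepp\"al\"ainen \cite{sepp}, and our capacity formula is his limit shape. The stationary version of that problem appears in \cite{basdevant,ciech}, and Ciech and Georgiou \cite{ciech} prove cube-root fluctuation bounds for it. Our estimates for known vehicles adapt this work, the comparison method of \cite{balazs}, and an identity of Rains \cite{rains} as used by Emrah, Janjigian and Sepp\"al\"ainen \cite{emrah}. These works concern paths chosen with full information. The main new step is to show that every path chosen while seeing $k$ vehicles ahead loses at least order $k^{-2/3}$ time per vehicle, even if it occasionally sees arbitrarily far.

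We make three contributions. First, for independent conflicts we find the order of the optimal delay at every demand ratio except two boundary values. Second, where that order is $(1-\rho)^{-3/2}$, we find the advance notice that reduces it to $(1-\rho)^{-1}$, up to a constant factor. Third, we prove the $3/2$-power law over a range of loads for equal rates and rare conflicts determined by vehicle types.

Section \ref{sec:model} defines the model. Section \ref{sec:main} treats independent conflicts, Section \ref{sec:types} treats vehicle types, and Section \ref{sec:end} discusses what remains open.

\section{Modeling and formulation}
\label{sec:model}

Vehicles arrive in lanes 1 and 2 as independent Poisson processes of rates $\lambda_1,\lambda_2>0$, and the system is initially empty. We write $\omega(i,j)=1$ if the $i$th vehicle of lane 1 \emph{conflicts} with the $j$th vehicle of lane 2, and $\omega(i,j)=0$ otherwise. A road-side unit (RSU) chooses when each vehicle \emph{starts} to cross, subject to three rules:
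\begin{itemize}
\item No vehicle starts before it arrives.
\item Vehicles of one lane start in order of arrival, at least one time unit apart.
\item Conflicting vehicles start at least one time unit apart.
\end{itemize}
The unit of time is thus the cooldown time. The case $\omega\equiv1$ gives the constraints of \cite{dai} with equal offset and switch-over times. Crossing times do not affect delay and are omitted.

The array $\omega$ is independent of the arrival times and has one of two laws. With \emph{independent conflicts}, its entries are independent and identically distributed (IID) with mean $q\in(0,1)$. This is an idealization in which interference is a property of the individual pair. With \emph{typed conflicts}, vehicles have independent types, such as turning movements, with one distribution per lane, and $\omega(i,j)$ is a fixed function of the two types.

A policy has \emph{notice} $L\ge0$ if its decisions up to time $t$ depend only on independent randomization and on the arrival times, types and mutual conflicts of the vehicles arriving by time $t+L$. The usual setting is $L=0$. Let $Q(t)$ be the number of vehicles that have arrived but not started by time $t$. Following Little's law, we define the average queue and the average delay by
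\[
\bar Q=\limsup_{t\to\infty}\frac1t\int_0^t\E Q(t')\,dt',\qquad \bar D=\frac{\bar Q}{\lambda_1+\lambda_2}.
\]
Let $D_L^*$ be the infimum of $\bar D$ over all policies with notice $L$.

Rounding all start times up to integers preserves the rules and adds at most 1 to $\bar D$. In lower bounds we therefore assume integer start times. The numbers of vehicles started in the two lanes then trace a path in $\mathbb Z^2$. Steps $(1,0)$ and $(0,1)$ are always allowed. The diagonal step from $(i-1,j-1)$ to $(i,j)$ is allowed if $\omega(i,j)=0$. We call $(i,j)$ a \emph{cell} of column $i$.

For $x\le y$, let $T(x,y)$ be the least number of steps from $x$ to $y$. This is the time needed to clear the corresponding vehicles. The graph of allowed steps is planar, so two paths that exchange their vertical order share a vertex.

\section{Throughput and delay}
\label{sec:main}

In this section conflicts are independent. Define the load by
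\begin{equation}\label{eq:load}
\rho=\begin{cases}
\dfrac{\lambda_1+\lambda_2-2\sqrt{(1-q)\lambda_1\lambda_2}}{q}&\text{if }1-q<\dfrac{\lambda_2}{\lambda_1}<\dfrac1{1-q},\\[3mm]
\max\{\lambda_1,\lambda_2\}&\text{otherwise.}
\end{cases}
\end{equation}

\begin{Theorem}\label{thm:main}
Consider independent conflicts with probability $q\in(0,1)$. For every $L\ge0$, we have $D_L^*<\infty$ if and only if $\rho<1$. Furthermore, fix $\nu=\lambda_2/\lambda_1$ and put $\eps=1-\rho$. There are $c,C,\eps_0>0$, depending only on $q$ and $\nu$, such that the following hold for $0<\eps\le\eps_0$.
\begin{enumerate}
\item[(i)] If $1-q<\nu<1/(1-q)$, then
\begin{align}
c\,\eps^{-3/2}\le D_L^*\le C\eps^{-3/2}&\qquad\text{for }0\le L\le c\,\eps^{-3/2},\label{eq:short}\\
c\,\eps^{-1}\le D_L^*\le C\eps^{-1}&\qquad\text{for }L\ge C\eps^{-3/2}.\label{eq:long}
\end{align}
\item[(ii)] If $\nu<1-q$ or $\nu>1/(1-q)$, then $c\,\eps^{-1}\le D_L^*\le C\eps^{-1}$ for all $L\ge0$.
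\end{enumerate}
\end{Theorem}

For equal rates the total capacity is $1+\sqrt{1-q}$, whereas a rule that inspects only the two leading vehicles discharges at most $2-q$ vehicles per unit time. At $q=3/4$, planning ahead thus raises capacity from $1.25$ to $1.5$. By \eqref{eq:short} and \eqref{eq:long}, approaching this capacity requires either long queues or early communication. The lower bound in \eqref{eq:short} holds even if all arrival \emph{times} are known in advance. The upper bounds are attained by batch policies.

The idea of the proof is as follows. We assign an amount of work to each vehicle, so that a schedule at capacity completes one unit of work per unit time. A stationary time-to-go function assigns a nonnegative regret to every step. Across the frontier of the RSU's knowledge, this function is a random walk independent of everything the RSU knows. A policy that sees $k$ vehicles ahead has nearly equivalent options at distance of order $k^{2/3}$ from each other. The unseen walk separates their values by order $k^{1/3}$, and with positive probability the policy has chosen wrongly. Stability then requires $k^{1/3}\lesssim\eps k$.

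\subsection{Clearing known vehicles}

For $u\in\mathbb R$ define
\[
\alpha_u=\frac{e^u}{1+e^u},\quad \beta_u=\frac1{1+(1-q)e^u},\quad \nu_u=\frac{(1-q\alpha_u)^2}{1-q},\quad \ell_u(x)=\alpha_ux_1+\beta_ux_2 .
\]
Direct computation gives
\begin{equation}\label{eq:der}
(1-\alpha_u)(1-\beta_u)=(1-q)\alpha_u\beta_u,\qquad
\partial_u\ell_u(x)=\beta_u(1-\beta_u)(\nu_ux_1-x_2).
\end{equation}
The slope $\nu_u$ decreases from $1/(1-q)$ to $1-q$. It follows that $\rho=\max_{u\in[-\infty,\infty]}\ell_u(\lambda)$.

Until Section \ref{sec:finish}, suppose $1-q<\nu<1/(1-q)$. Let $u_0$ solve $\nu_{u_0}=\nu$. Constants $c,C$ may change from line to line. Except in Section \ref{sec:long}, they depend only on an upper bound for $|u_0|+1/(1-q)$. In particular, \emph{they are absolute when $\nu=1$ and $q\le1/2$}, which we need in Section \ref{sec:types}. We write $\asymp$ for equality up to such constants.

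From now on, translate the parameter $u$ so that $\nu_0=\nu$. We have $|\nu-1|\le Cq$ and, for $|u|\le2$,
\begin{equation}\label{eq:curv}
-\partial_u\beta_u=\beta_u(1-\beta_u)\asymp1,\qquad -\partial_u\nu_u\asymp q .
\end{equation}
Extend $\omega$ to an IID array on $\mathbb Z^2$ and put
\[
\ell=\ell_0,\qquad G(x,y)=\ell(y-x)-T(x,y),\qquad \Delta(x)=x_2-\nu x_1,\qquad s_n=(qn)^{1/3}.
\]
The \emph{gain} $G$ is work completed minus time spent.

\paragraph{The stationary model.}
Fix a corner $z$. Give the edges of the horizontal half-line to the left of $z$ (the top side) independent Bernoulli$(\alpha_a)$ costs. Give the edges of the vertical half-line below $z$ (the right side) independent Bernoulli$(\beta_b)$ costs. All other steps cost 1. Let $h_{a,b}(x)$ be the least cost from $x\le z$ to $z$.

Suppose that $h_{a,b}$ drops by $I,J\in\{0,1\}$ along the top and right edges of a cell with entry $\omega$. By the Bellman equation, its drops along the bottom and left edges are
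\[
I'=1+\omega IJ-J,\qquad J'=1+\omega IJ-I .
\]
This map fixes $(1,0)$ and $(0,1)$, sends $(0,0)$ to $(1,1)$, and sends $(1,1)$ to $(\omega,\omega)$. By \eqref{eq:der}, it preserves the law Bernoulli$(\alpha_u)\otimes$Bernoulli$(\beta_u)$. Induction over cells shows that the increments of $h_{u,u}$ along any down-right path are independent with these marginals. The laws for different corners are therefore consistent.

Kolmogorov's theorem now gives a field $B^u(x,y)$ on $\mathbb Z^2$, jointly translation invariant with $\omega$, which below each corner has the form $h_{u,u}(x)-h_{u,u}(y)$. By construction it has the following properties.
\begin{enumerate}
\item[(P1)] $B^u$ is additive, and $B^u(x,y)\le T(x,y)$ for $x\le y$. Each $x$ has an allowed step to some $x'$ with $B^u(x,x')=1$. Paths of such steps are called \emph{$u$-tight}, and they are shortest paths.
\item[(P2)] Increments along a row are IID Bernoulli$(\alpha_u)$, and increments along a column are IID Bernoulli$(\beta_u)$. The increments along column $t$ and the cells of columns $>t$ are jointly independent of the cells of columns $\le t$.
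\end{enumerate}
Thus $\bar B^u(x,y)=B^u(x,y)-\ell_u(y-x)$ has mean zero. We omit the superscript when $u=0$, and define the \emph{regret}
\[
R(x,y)=T(x,y)-B(x,y)=-G(x,y)-\bar B(x,y)\ge0 .
\]

We use two further facts. First, let $W$ be a centered two-sided Bernoulli walk. Hoeffding's lemma and the maximal inequality for supermartingales give
\begin{equation}\label{eq:walk}
\P\Big(\sup_{j\in\mathbb Z}\,(|W_j|-\gamma|j|)>t\Big)\le4e^{-8\gamma t},\qquad \gamma,t>0.
\end{equation}
Second, for a corner $z\ge(1,1)$ we have Rains' identity
\begin{equation}\label{eq:rains}
\E e^{-(a-b)h_{a,b}(0)}=\exp\Big(-\int_b^a\ell_u(z)\,du\Big).
\end{equation}
To verify it as in \cite{emrah}, write $h_{a,b}(0)$ as the sum of the $z_1$ top costs and the $z_2$ increments along column 0. The exponential weight on a top cost changes its parameter from $a$ to $b$, with normalizing factor $\exp(-\int_b^a\alpha_u\,du)$. After this change, the increments along column 0 are IID Bernoulli$(\beta_b)$. Each then contributes a factor $\exp(-\int_b^a\beta_u\,du)$.

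\begin{Lemma}\label{lem:static}
Let $s=s_n$ exceed a sufficiently large constant, and let $r\ge1$.
\begin{enumerate}
\item[(a)] Let $|u|\le1$ and $0\le t\le n$. The probability that some $u$-tight path from $0$ has a vertex $(t,j)$ with $|j-\nu_ut|\ge rs^2$ is at most $Ce^{-cr}$.
\item[(b)] If $z_1=n$ and $|\Delta(z)|\le2s^2$, then $\P(R(0,z)>Cr^2s)\le Ce^{-cr}$. In particular, $\E T(0,z)\le\ell(z)+Cs$.
\item[(c)] We have $\E e^{Z_n/(3s)}\le C$, where
\[
Z_n=\sup\big\{G(x,y)+2|\Delta(y)|/s:\ x\le y,\ x_1=0,\ |x_2|\le s^2,\ y_1=n\big\}.
\]
\end{enumerate}
\end{Lemma}

\pf Put $\delta=1/s$ and abbreviate $h_{a,b}=h_{a,b}(0)$. Then $h_{a,b}=\min\{h_a^{\rm top},h_b^{\rm right}\}$, where the first term optimizes over paths with no edge on the right side, and the second over paths with no edge on the top side. Couple the boundary costs monotonically. Then $h_a^{\rm top}$ increases in $a$, and $h_b^{\rm right}$ decreases in $b$.

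(a) We may take $r$ large. For an upward deviation, use the corner $z=(t+1,\lceil\nu_ut+rs^2\rceil)$. The tight path reaches the top side first, so $h_u^{\rm top}\le h_u^{\rm right}$. This implies $h_{u-\delta,u}=h_{u-\delta,u-2\delta}$. By Cauchy--Schwarz and \eqref{eq:rains}, the probability of this equality is at most
\[
\big(\E e^{\delta h_{u-\delta,u}}\;\E e^{-\delta h_{u-\delta,u-2\delta}}\big)^{1/2}
=\exp\Big(\frac12\int_{u-\delta}^u\big(\ell_v(z)-\ell_{v-\delta}(z)\big)\,dv\Big).
\]
Since $qn\delta=s^2$, \eqref{eq:der} and \eqref{eq:curv} give $\partial_v\ell_v(z)\le-crs^2$ on $[u-2\delta,u]$. The bound is therefore $e^{-cr}$.

For a downward deviation, use $z=(t,\lfloor\nu_ut-rs^2\rfloor+1)$; the event is empty unless $z\ge(1,1)$. Now $h_u^{\rm right}\le h_u^{\rm top}$, so $h_{u,u+\delta}=h_{u+2\delta,u+\delta}$, and the same calculation applies.

(b) Let $K$ be a large constant, and first suppose $r\le s/K$. Follow a $0$-tight path from $0$ to its first vertex $v$ on column $n$. By (a), $|v-z|\le rs^2$ except with probability $Ce^{-cr}$.

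Consider the case $v_2\ge z_2$. Reflecting the construction through a point gives a field $\tilde B\le T$, with parameter $u=Kr/s$, whose tight paths run backward. By \eqref{eq:curv}, $(\nu-\nu_u)n\ge cKrs^2$. So by (a), a backward tight path from $z$ reaches column 0 above the origin, except with probability $Ce^{-cr}$. It then meets the first path at a vertex $x$, and
\[
T(0,z)\le T(0,v)-T(x,v)+\tilde B(x,z)\le T(0,v)+\tilde B(v,z).
\]
Since $T(0,v)=B(0,v)$, we get $R(0,z)\le\tilde B(v,z)-B(v,z)$. This is a difference of two walks of at most $rs^2$ steps, whose drifts differ by at most $Cr/s$. By \eqref{eq:walk} with $\gamma=1/s$ and $t=rs$, it is at most $Cr^2s$ except with probability $Ce^{-cr}$. The case $v_2<z_2$ is the same with $u=-Kr/s$.

For $r>s/K$, go from $0$ along the main diagonal, detouring around conflicts, and finish with $|z_2-z_1|\le Cqn$ straight steps. The increment of $B$ across a cell is $1+\omega IJ\ge1$. Hence $R(0,z)\le Cqn+X$ with $X$ Binomial$(n,q)$. Now use $\P(X>2qn+r)\le e^{-r}$ and $qn\le K^2r^2s$.

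(c) Take $u=-K/s$ if $\Delta(y)\ge0$ and $u=K/s$ otherwise, where the constant $K$ ensures $|\beta_u-\beta_0|\ge3/s$. By \eqref{eq:der} and \eqref{eq:curv},
\[
(\ell-\ell_u)(y-x)\le Cs-3|\Delta(y)|/s .
\]
With $z=(n,\lfloor\nu n\rfloor)$, property (P1) gives
\[
G(x,y)+2|\Delta(y)|/s\le Cs-\bar B^u(x,0)-\bar B^u(0,z)-\big(\bar B^u(z,y)+|y-z|/s\big).
\]
The suprema of the terms involving $x$ and $y$ are controlled by \eqref{eq:walk} with $\gamma=1/s$. For the remaining term, $h_{u,u}\ge\min\{h_{u,u-\delta},h_{u+\delta,u}\}$. Also $|\partial_v\ell_v(z)|\le Cs^2$ for $|v-u|\le\delta$. Thus \eqref{eq:rains} gives $\E e^{-\delta\bar B^u(0,z)}\le C$. Apply H\"older's inequality and sum over the two values of $u$.
\done

\subsection{The loss from a limited horizon}

Fix an integer $k$ and put $s=s_k$. A \emph{chain} is a sequence of lattice points $0=x_0\le x_1\le\dots\le x_M$ with $x_m$ on column $mk$. Here the subscript numbers the points. Write
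\[
G_m=G(x_{m-1},x_m),\qquad R_m=R(x_{m-1},x_m),\qquad \Delta_m=\Delta(x_m-x_{m-1}).
\]
Let $Z_n(w)$ be the variable $Z_n$ with the origin moved to $w$. We first show that an efficient chain cannot wander much, even if it is chosen with full information.

\begin{Lemma}\label{lem:wander}
If $s$ exceeds a sufficiently large constant, then
\[
\E\sup_{\rm chains}\sum_{m=1}^M\big(G_m+|\Delta_m|/s\big)\le CsM .
\]
\end{Lemma}

\pf Round $x_m$ to the nearest point $w_m=(mk,\lfloor\nu mk\rfloor+j_m\lfloor s^2\rfloor)$ with $j_m\in\mathbb Z$. Then $j_0=0$ and
\[
G_m+|\Delta_m|/s\le Z_k(w_{m-1})-\tfrac12s|j_m-j_{m-1}|+Cs .
\]
For a fixed sequence $(j_m)$, the variables $Z_k(w_{m-1})$ use disjoint columns and are independent. Sum over all sequences and apply Lemma \ref{lem:static}(c). The supremum $V$ in the statement then satisfies $\E e^{V/(3s)}\le(C\sum_{j\in\mathbb Z}e^{-|j|/6})^M$. Jensen's inequality completes the proof.
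\done

\begin{Proposition}\label{prop:online}
There are constants $c_1,\eta\in(0,1)$ and $C_1$ with the following property. Let $s,M\ge C_1$. Let $(\F_m)$ be a filtration such that the cells of columns $1,\dots,mk$ are $\F_m$-measurable and the cells of columns $>mk$ are independent of $\F_m$. Let $(x_m)$ be a bounded random chain. Suppose that there are $\F_{m+1}$-measurable guesses $\hat x_m$ on column $mk$ with
\[
\sum_{m=1}^M\P(x_m\ne\hat x_m)\le\eta M .
\]
Then $\E\sum_{m=1}^MG_m\le-c_1sM$.
\end{Proposition}

\pf We may assume $\E\sum G_m\ge-sM$. Lemma \ref{lem:wander} then gives
\begin{equation}\label{eq:tv}
\sum_{m=1}^M\E|\Delta_m|\le Cs^2M .
\end{equation}
Sample $B$ given $\omega$, conditionally independently of everything else. By (P2), the conditional law of its increments along column $mk$ depends only on the cells of columns $>mk$. These increments are therefore independent of $\F_m$.

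We have $\sum G_m=-\bar B(0,x_M)-\sum R_m$. With $z=(Mk,\lfloor\nu Mk\rfloor)$, we also have $\E\bar B(0,x_M)=\E\bar B(z,x_M)$. Using \eqref{eq:tv}, and \eqref{eq:walk} with $\gamma=1/(s\sqrt M)$, we obtain
\begin{equation}\label{eq:account}
\E\sum G_m\le Cs\sqrt M-\E\sum R_m .
\end{equation}
It remains to prove $\E\sum R_m\ge csM$.

Let $N$ be a large constant integer, chosen below, and put $S=s_{Nk}=N^{1/3}s$. Until it is chosen, no constant depends on $N$. Set $\hat x_0=0$ and
\[
w_m=\hat x_{m-1}+(k,\lfloor\nu k\rfloor).
\]
This is an $\F_m$-measurable point of column $mk$. Call $m$ \emph{regular} if $|x_m-w_m|\le sS$ and $|\bar B(w_m,x_m)|\le S$.

When $x_{m-1}=\hat x_{m-1}$, we have $|x_m-w_m|\le|\Delta_m|+1$. The point $w_m$ is independent of the walk on its column. So by Kolmogorov's inequality, that walk moves by more than $S$ within distance $sS$ of $w_m$ with probability at most $Cs/S$. Markov's inequality and \eqref{eq:tv} now give
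\begin{equation}\label{eq:regular}
\sum_{m=1}^M\P(m\text{ is not regular})\le(\eta+CN^{-1/3})M .
\end{equation}

Fix $1\le m\le M-N$ and write $w=w_m$, $w'=w_{m+N}$. Consider the two alternative destinations
\[
v_\pm=w+\big(Nk,\ \lfloor\nu Nk\rfloor\pm\lceil S^2\rceil\big).
\]
Apply Lemma \ref{lem:static} conditionally on $\F_m$. It gives $\E Z_{Nk}(w)^+\le CS$ and $\E G(w,v_\pm)\ge-CS$. As $G(w,v_\pm)\le Z_{Nk}(w)$, it follows that $\E|G(w,v_\pm)|\le CS$. Hence, for a constant $K$, the $\F_{m+N}$-measurable event
\begin{equation}\label{eq:options}
Z_{Nk}(w)\le KS,\qquad G(w,v_+)\ge-KS,\qquad G(w,v_-)\ge-KS
\end{equation}
has probability at least $1/2$.

Let $v$ be whichever of $v_\pm$ is farther from $w'$. Given $\F_{m+N}$, the variable $\bar B(v,w')$ is, up to sign, a centered sum of at least $S^2$ independent Bernoulli$(\beta_0)$ variables. By the central limit theorem, there is a constant $\zeta>0$ such that, for large $S$, the event
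\begin{equation}\label{eq:surprise}
-\bar B(v,w')\ge(2K+3)S
\end{equation}
has conditional probability at least $2\zeta$. So \eqref{eq:options} and \eqref{eq:surprise} hold together with probability at least $\zeta$.

Suppose that they hold and that $m$ and $m+N$ are regular. Since $sS\le S^2$, we have $G(x_m,x_{m+N})\le Z_{Nk}(w)$. By (P1), $-\bar B(w,v)\ge G(w,v)$. Subadditivity of $T$ gives
\begin{align*}
R_{m+1}+\dots+R_{m+N}&\ge-G(x_m,x_{m+N})-\bar B(x_m,x_{m+N})\\
&\ge-KS-2S-\bar B(w,v)-\bar B(v,w')\ \ge\ S .
\end{align*}
Choose $N$ and $\eta$ so that the right side of \eqref{eq:regular} is at most $\zeta M/8$, and take $M\ge2N$. Regrets are nonnegative, so summing over $m$ yields
\[
N\,\E\sum R_m\ge S\big(\zeta(M-N)-\zeta M/4\big)\ge\zeta SM/4 .
\]
Together with \eqref{eq:account}, this proves the proposition for large $C_1$.
\done

\subsection{Delay with short notice}
\label{sec:short}

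We prove \eqref{eq:short} with its dependence on $q$. If $\eps/q$ is below a small constant, then
\begin{equation}\label{eq:uniform}
D_L^*\asymp\sqrt q\,\eps^{-3/2}\qquad\text{for }L\le c\sqrt q\,\eps^{-3/2}.
\end{equation}

\paragraph{Lower bound.}
For a small constant $\kappa\in(0,1)$, put
\begin{equation}\label{eq:k}
k=\lfloor\kappa\sqrt q\,\eps^{-3/2}\rfloor,\qquad s=s_k,\qquad\text{so that}\quad \eps k\le\kappa^{2/3}s .
\end{equation}
Since $c\le\lambda_1\le1$, we can fix $\kappa$ so that $\eps k/\lambda_1\le c_1s/2$. Both $s$ and $k$ are large when $\eps/q$ is small. Consider a policy with $L\le k/8$ and $\bar Q<\infty$. Put $H=Mk/\lambda_1$ and let $M\to\infty$.

Let $y_m$ be the number of lane-2 vehicles that start no later than vehicle $mk$ of lane 1. Define the bounded chain $x_m=(mk,\min\{y_m,\lfloor\nu Mk\rfloor\})$. Truncating a path at a given height does not lengthen it. Hence $\sum T(x_{m-1},x_m)$ is at most the start time of vehicle $Mk$.

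With probability tending to one, no vehicle arriving by time $2H$ waits more than $H^{2/3}$. Indeed, with probability tending to one, every interval of length $H^{2/3}/2$ in $[0,3H]$ contains at least $cH^{2/3}$ arrivals in each lane. Such a wait would block these followers and force $\int_0^{3H}Q\ge cH^{4/3}$, whereas this integral has mean $O(H)$.

Thus, in probability, vehicle $Mk$ starts at time $H+o(H)$ and $x_M=\lambda H+o(H)$. Since $|\sum G_m|\le CH$, we conclude that
\[
\E\sum G_m\ge-\eps H-o(H)\ge-c_1sM/2-o(M).
\]

Let $t_i$ be the $i$th arrival time in lane 1. Let $\F_m$ be generated by all arrival times, the randomization, and the cells of columns $\le mk$. Set $\hat x_m=x_m$ if vehicle $mk$ starts before time $t_{(m+1)k}-L$, and $\hat x_m=(mk,0)$ otherwise. Before that time the RSU has seen no cell beyond column $(m+1)k$, so $\hat x_m$ is $\F_{m+1}$-measurable. By Proposition \ref{prop:online}, the expected number of wrong guesses exceeds $\eta M$ for all large $M$.

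By Chebyshev's inequality, $t_{(m+1)k}-t_{mk+\lceil k/2\rceil}\ge k/4$ except with probability $C/k$. If this holds and guess $m$ is wrong, the $\lceil k/2\rceil$ vehicles behind vehicle $mk$ each wait at least $k/8$ before time $t_{(m+1)k}$. These groups of vehicles are disjoint. Moreover, $t_{(M+1)k}\le2H$ with probability tending to one. Therefore
\[
\int_0^{2H}\E Q(t)\,dt\ge\big(\eta-C/k-o(1)\big)\frac{Mk^2}{16},
\]
which gives $\bar Q\ge ck$.

\paragraph{Upper bound.}
We use Kingman's bound \cite{kingman}. If $U_0=0$ and $U_b=(U_{b-1}+\xi_b)^+$, where the $\xi_b$ are IID with negative mean, then $\E U_b\le\operatorname{Var}\xi_1/(2|\E\xi_1|)$.

Put $\tau=K\sqrt q\,\eps^{-3/2}$ and $z_i=\lceil(1+\eps/4)\lambda_i\tau\rceil$ for $i=1,2$. For a large constant $K$, Lemma \ref{lem:static}(b) gives
\begin{equation}\label{eq:batch}
\E T(0,z)\le(1-3\eps/4)\tau+C(q\tau)^{1/3}\le(1-\eps/2)\tau .
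\end{equation}
At each multiple of $\tau$, form a batch from the oldest $z_i$ unbatched vehicles of each lane $i$. Fill any shortage with dummy vehicles whose conflicts are simulated. Clear the batches in order, each along a shortest path.

The clearing times are IID copies of $T(0,z)$, independent of the arrival times. Resampling the conflicts of one vehicle changes $T(0,z)$ by at most 1. The Efron--Stein inequality thus gives $\operatorname{Var}T(0,z)\le C\tau$. By Kingman's bound, a batch waits at most $C/\eps$ on average for its predecessors.

The number of lane-$i$ vehicles left unbatched follows the same recursion, with increments Poisson$(\lambda_i\tau)-z_i$. Its mean is at most $2/\eps$. Waiting for the next multiple of $\tau$ and waiting within a batch add at most $2\tau$ on average. Hence $\bar D\le C(\tau+1/\eps)\le C\sqrt q\,\eps^{-3/2}$. This policy needs no notice, so \eqref{eq:uniform} is proved.

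\subsection{Delay with long notice}
\label{sec:long}

Here constants may depend on $q$ and $\nu$. With long notice, the RSU can plan a batch before it arrives. The plan must keep both lanes close to their arrival times, so we need an efficient path inside a narrow strip. Paths confined to strips were studied for Poisson points in \cite{dey}.

\begin{Lemma}\label{lem:strip}
Let $n$ be large, $s=s_n$, $z_1=n$ and $|\Delta(z)|\le s^2$. There is a path $\pi$ from $0$ to $z$, determined by the cells between them, whose length satisfies
\[
\E|\pi|\le\ell(z)+Cs,\qquad \E(|\pi|-\ell(z))^2\le Cn .
\]
Except with probability $Cn^{-10}$, every vertex $x$ of $\pi$ has $|\Delta(x)|\le6s^2$ and is reached after $\ell(x)+O(s^2)$ steps.
\end{Lemma}

\pf Let $P_n(d)$ be the probability that some $0$-tight path from $0$ has a vertex $x$ with $x_1\le n$ and $\Delta(x)\ge d$. Put $n'=\lceil n/2\rceil$, and let $w$ be the lowest point of column $n'$ with $\Delta(w)\ge d/10$. Suppose that a tight path passes below $w$ and later reaches $\Delta\ge d$. By planarity, some tight path from $w$ also reaches $\Delta\ge d$. Lemma \ref{lem:static}(a) therefore gives, for $r\ge1$,
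\[
P_n(rs_n^2)\le Ce^{-cr}+2P_{n'}(0.9rs_n^2-1)\le Ce^{-cr}+2P_{n'}(1.3rs_{n'}^2).
\]
Iterate until the number of columns is bounded, and then use a union bound over columns. We obtain
\begin{equation}\label{eq:max}
P_n(rs_n^2)\le C\sum_{j\ge0}2^je^{-c(1.3)^jr}\le Ce^{-cr}.
\end{equation}
The same bound holds for downward deviations.

At level $j$, divide the segment from $0$ to $z$ into $2^j$ equal pieces, rounding the division points down. Call a piece \emph{narrow} if some shortest path between its ends stays in $|\Delta|\le6s^2$. Start two tight paths on the first column of a piece, at the points with $\Delta$ nearest to $\pm4s^2$. Suppose that each deviates by less than $s^2$ over the piece. Then the piece is narrow, because excursions of a shortest path beyond them can be replaced by parts of them. By \eqref{eq:max}, some piece at level $j$ fails to be narrow with probability at most $C2^j\exp(-c2^{2j/3})$.

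Use the first level at which all pieces are narrow, and concatenate the corresponding paths to form $\pi$. If no level with $2^j\le n^{1/10}$ works, use arbitrary shortest paths at the last such level. This exception has probability at most $Cn^{-10}$.

The total regret $R_\pi=|\pi|-B(0,z)$ is the sum of the regrets of the pieces. Lemma \ref{lem:static}(b) applies to each piece, so the sum at level $j$ has $L^4$ norm at most $C2^js$. By H\"older's inequality,
\[
\|R_\pi\|_2\le\sum_jC2^js\;\P(\text{level $j$ is used})^{1/4}\le Cs .
\]
Since $\operatorname{Var}B(0,z)\le Cn$ by (P2), both moment bounds follow.

Lemma \ref{lem:static}(b) also gives $R_\pi\le Cn^{1/10}s\log^2n\le s^2$, except with probability $Cn^{-10}$. With a similar exception, Hoeffding's inequality gives $|\bar B(0,x)|\le s^2$ for all $0\le x\le z$. Finally, the number of steps of $\pi$ up to $x$ lies between $B(0,x)$ and $B(0,x)+R_\pi$.
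\done

Now put $\tau=K\eps^{-3/2}$ and suppose $L\ge\tau$. Batch $b$ consists of the vehicles arriving in $((b-1)\tau,b\tau]$, and is known at time $(b-1)\tau$. Except with probability $C\tau^{-10}$, both arrival counts stay within $\tau^{3/5}$ of their means throughout this window. In that case, plan the batch by Lemma \ref{lem:strip}. Otherwise use any path. The length $T_b$ of the plan satisfies
\[
\E T_b\le\rho\tau+C\tau^{1/3},\qquad \operatorname{Var}T_b\le C\tau .
\]

For each vehicle, compare its start time measured from the beginning of the plan with its arrival time measured from the beginning of the window. Let $e_b$ be the largest absolute difference. If $|\Delta(x)|\le6s^2$, then $\ell(x)=\rho x_i/\lambda_i+O(s^2)$ for $i=1,2$. Also $\eps\tau\le\tau^{2/3}$ for small $\eps$. So $e_b\le e^*:=C\tau^{2/3}$ except with probability $C\tau^{-10}$. Since $e_b$ never exceeds $\tau$ plus the batch size, $\E[((e_b-e^*)^+)^2]\le1$.

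Begin the plan at time $(b-1)\tau+e_b$, or when the previous plan ends if that is later. Then no vehicle starts before it arrives. If the plan ends at time $b\tau+V_b$, with $V_0=0$, then
\[
(V_b-e^*)^+\le\big((V_{b-1}-e^*)^++(e_b-e^*)^++T_b-\tau\big)^+ .
\]
The increments are IID, with variance at most $C\tau$ and, for large $K$, mean at most $-\eps\tau/2$. Kingman's bound gives $\E V_b^+\le e^*+C/\eps$. Each vehicle of batch $b$ waits at most $V_{b-1}^++2e_b$, and $V_{b-1}$ is independent of batch $b$. Hence $\bar D\le C(e^*+1/\eps)\le C/\eps$, which is the upper bound in \eqref{eq:long}.

\subsection{Completion of the proof of Theorem \ref{thm:main}}
\label{sec:finish}

Let $\nu$ be arbitrary, and choose $u\in[-\infty,\infty]$ with $\ell_u(\lambda)=\rho$. We have $\E T(0,x)\ge\ell_u(x)$ by (P1) and (P2), and trivially if $u=\pm\infty$. Let $A$ be the vector of arrival counts in $(t-\tau,t]$, where $t\ge\tau$. Under any policy, these vehicles can be cleared in $\tau+1+Q(t)$ steps: copy the policy until time $t$, and then release the rest one by one. Conditioning on the arrival times gives
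\[
\E Q(t)\ge\E(\ell_u(A)-\tau-1)^+ .
\]
The variable $\ell_u(A)$ has mean $\rho\tau$ and variance of order $\tau$, and it is asymptotically normal. If $\rho\ge1$, letting $\tau\to\infty$ shows that $D_L^*=\infty$. If $\rho=1-\eps$, taking $\tau=\eps^{-2}$ shows that $D_L^*\ge c/\eps$.

Any demand with $\rho<1$ is dominated by a demand covered by \eqref{eq:uniform}, by continuity of \eqref{eq:load}. Adding dummy arrivals therefore gives $D_0^*<\infty$.

Finally, let $\nu<1-q$; the case $\nu>1/(1-q)$ is symmetric. At each integer time, start the first vehicle of lane 1 if there is one. Also start the first vehicle of lane 2 unless the two conflict. Each comparison involves a new cell, so lane 2 is served with conditional probability at least $1-q>\nu\ge\lambda_2$. Kingman's bound gives mean queues $O(1/\eps)$ in lane 1 and $O(1)$ in lane 2.
\done

\section{Type-dependent conflicts}
\label{sec:types}

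When conflicts come from vehicle types, cells in a common row or column are dependent. We show that the $3/2$-power law persists over a range of loads if conflicts are rare. Let $q=\P(\omega(1,1)=1)>0$. Suppose that, given the type of either vehicle, the conflict probability is at most $p$. In particular $q\le p$.

\begin{Theorem}\label{thm:types}
There are absolute constants $c,C,\eps_0>0$ with the following property. Consider typed conflicts with $q\le1/2$ and
\[
\lambda_1=\lambda_2=(1-\eps)\frac{1+\sqrt{1-q}}2,\qquad qp^{1/12}\le\eps\le\eps_0q .
\]
Then $c\sqrt q\,\eps^{-3/2}\le D_0^*\le C\sqrt q\,\eps^{-3/2}$. Moreover, $D_0^*$ remains finite when both rates are multiplied by $1+\eps/8$.
\end{Theorem}

For example, take two crossing approaches on which each vehicle goes straight with probability $p$ and otherwise turns right into its own exit lane. Two vehicles conflict exactly when both go straight, so $q=p^2$. Define the load $\rho$ by letting $1/\rho$ be the supremum of the factors by which demand can be multiplied with $D_0^*$ finite. Choose $\eps=p^{25/12}$ and let $p\to0$. Then $\lambda_1\le\rho\le1-\eps/9$. Hence $\rho\to1$ and
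\[
D_0^*\ge cp\,\eps^{-3/2}=c\,\eps^{-51/50}\ge c'(1-\rho)^{-51/50}.
\]
Thus, for this one geometry, no bound $C/(1-\rho)$ holds for all turning proportions, whatever policy is used. We have not optimized the exponent $1/12$, on which $51/50$ depends.

The proof couples typed and independent conflicts in a band around the diagonal. We use the following consequence of the Poisson process approximation in \cite[Theorem 2]{arratia}. Consider finitely many indicators, each independent of the family of those outside a given neighborhood containing it. Their law is within $C(b_1+b_2)$ in total variation of the independent law with the same means. Here $b_1$ sums the products of means over neighboring pairs, and $b_2$ sums the means of products over distinct neighboring pairs.

Take cells in a common row or column to be neighbors. Each pair contributes at most $qp$ to each sum. So for a set of cells in $n$ columns with $|i-j|\le d$, where $d\ge1$, the distance is at most
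\begin{equation}\label{eq:couple}
Cnd^2qp .
\end{equation}
We also use that $\E(X-2qn)^+\le1$ when $X$ is Binomial$(n,q)$.

\medskip
\pf We have $\nu=1$, so the constants in Lemma \ref{lem:static}, Proposition \ref{prop:online} and Section \ref{sec:short} are absolute. Here $\alpha_0=\beta_0=1/(1+\sqrt{1-q})$, so $2\alpha_0\lambda_1=1-\eps$ and $0\le2\alpha_0-1\le q$. The hypotheses imply $p\le\eps_0^{12}$. We choose $\eps_0$ after all other constants.

\emph{Upper bound.} Use the batch policy of Section \ref{sec:short}, with simulated types for dummy vehicles. Its batch is $z=(n,n)$, where $qn\le CK(q/\eps)^{3/2}\le CKp^{-1/8}$. Under either conflict law, $T(0,z)-n$ is at most the number of conflicts on the diagonal, which is Binomial$(n,q)$.

Put $d=\lceil2qn\rceil$. A path from $0$ to $z$ of length at most $n+d$ stays in $|i-j|\le d$. Hence $\min\{T(0,z)-n,d\}$ depends only on that band. By \eqref{eq:couple}, the typed mean of $T(0,z)$ exceeds the independent mean by at most $1+C(qn)^4p\le2$. So \eqref{eq:batch} still holds. The Efron--Stein inequality applies to the types, and the rest of the argument is unchanged. The same policy has finite delay at rates $(1+\eps/8)\lambda_i$, since $z_i\ge(1+\eps/4)\lambda_i\tau$.

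\emph{Lower bound.} Take $k,s$ from \eqref{eq:k}, with $2\kappa^{2/3}\le c_1/2$. Then $s$ is large and $s\le p^{-1/24}$. For a new large constant $K$, put
\[
M=\lceil Ks^2\rceil,\qquad n=Mk,\qquad d=\lceil KMs^5\rceil .
\]
Note that $qn=Ms^3$. For small $\eps_0$ we have $Md\le k/2$, because $Md/k\le CK^3qs^6\le CK^3p^{3/4}$. Suppose that some policy has $\bar Q\le\eta k/4$. We derive a contradiction.

\emph{Step 1: a typical window.} Choose $t$ uniformly from $\{1,\dots,H\}$, independently of everything else. Let $H\to\infty$ along integers for which $\E Q(H)$ is bounded. For each fixed integer $j\ge0$, we have $\E Q(t+j)\le\bar Q+o(1)$, and the expected number of starts at time $t+j$ is $2\lambda_1+o(1)$.

Consider the times $t+1,\dots,t+n+d$. Let $\Gamma$ be $\alpha_0$ times the number of starts at these times, minus $n+d$. Let $\sigma$ count the times with fewer than two starts. Each time contributes at most $q$ to $\Gamma$. Since $1-\lambda_1\le2q$,
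\[
\E\Gamma\ge-2\eps n-o(1),\qquad \E\sigma\le Cqn .
\]

\emph{Step 2: an independent array.} Renumber the vehicles so that the path is at the origin at time $t$. Group $m$ consists of the vehicles of both lanes with indices in $((m-1)k,mk]$. Groups $m>\lceil Q(t)/k\rceil$ have not yet arrived, so their types are independent of the past.

For each such group with $m\le M$, consider the cells with both vehicles in the group and $|i-j|\le d$. Couple their entries maximally to IID Bernoulli$(q)$ entries $\omega'$, using only the types of this group and new randomness. In all other cells, let $\omega'$ consist of fresh independent Bernoulli$(q)$ variables.

Let $\F_m$ be generated by $t$, all arrival times, the policy's randomization, the types seen by time $t$, the types of groups $\le m$, and the entries of $\omega'$ in columns $\le mk$. Then $\omega'$ is IID, and this filtration satisfies the hypothesis of Proposition \ref{prop:online} for $\omega'$.

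Call the outcome \emph{good} if $\sigma\le d$ and all the couplings succeed. By Markov's inequality, \eqref{eq:couple} and $s^{21}p\le p^{1/8}$,
\[
\P(\text{not good})\le\frac{Cqn}d+Cnd^2qp\le\frac C{Ks^2}+CK^5s^{19}p\le\frac{C'}{Ks^2},
\]
where $C'$ does not depend on $K$ if $\eps_0$ is small.

On a good outcome, the path stays in $|i-j|\le d$ during the window and reaches column $mk$ by time $t+mk+d$. Let $x_m$ be its first vertex on that column. On other outcomes, put $x_m=(mk,mk)$.

\emph{Step 3: guesses.} Let $\hat x_m$ be the first vertex of the path on column $mk$ if it is reached before any vehicle of group $m+2$ arrives. Otherwise let $\hat x_m=(mk,mk)$. This guess is $\F_{m+1}$-measurable. It is correct if the outcome is good and $Q(t+mk+d)\le k/2$, since then no vehicle with index above $(m+1)k$ has arrived by that time. Hence
\[
\P(x_m\ne\hat x_m)\le\frac{C'}{Ks^2}+\frac\eta2+o(1)\le\eta .
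\]
Writing $G'_m$ for gains computed in $\omega'$, Proposition \ref{prop:online} gives $\E\sum G'_m\le-c_1sM$.

\emph{Step 4: comparison of gains.} On a good outcome, follow the actual path up to column $n$ and detour around its conflicts in $\omega'$. Each detour costs one step, and detours occur only in uncoupled cells. The path crosses at most $Q(t)+k+2Md$ such cells diagonally: those in the initial groups, and those within $d$ columns of the end of a group. Their entries are independent of the path and of the good event. So the expected number of detours on good outcomes is at most $3qk=3s^3$. The part of the window after column $n$ is reached contributes at most $qd\le s^3$ to $\Gamma$.

On other outcomes, $\Gamma\le2qn$ and $\sum G'_m\ge-X$, where $X$ is the Binomial$(n,q)$ number of diagonal conflicts in $\omega'$. Altogether,
\begin{align*}
\E\sum G'_m&\ge-2\eps n-4s^3-4qn\,\P(\text{not good})-1-o(1)\\
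&\ge-\big(2\kappa^{2/3}+C/K\big)sM .
\end{align*}
For large $K$ this contradicts Step 3. Thus every policy with integer start times has $\bar Q>\eta k/4$, which proves the lower bound.
\done

\section{Concluding remarks}
\label{sec:end}

We determined the order of the optimal delay at a two-lane intersection with independent conflicts, for all demand ratios except $1-q$ and $1/(1-q)$. Between these ratios, operating at load $\rho$ requires knowledge of order $(1-\rho)^{-3/2}$ vehicles. Without advance notice, these vehicles have to be waiting in the queue. With a sufficiently large multiple of $(1-\rho)^{-3/2}$ time units of notice, they can still be approaching, and the delay falls to order $(1-\rho)^{-1}$.

For typed conflicts, our result covers a range of loads that widens as conflicts become rarer. It does not settle the limit $\rho\to1$ for a fixed type distribution. That question includes two opposing lanes in which left turns conflict with oncoming through traffic, where clearing the queues is the longest common subsequence problem. Intersections with more lanes, or with a switch-over time longer than the same-lane headway, also remain open.

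\end{document}
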